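# Resolute and symmetric mechanisms for multi-sided matching problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider markets with $k\ge2$ sides of $n\ge2$ individuals each, to be divided into teams having one member from each side. Every individual may report any linear order on the teams she can join. A mechanism is resolute if it always selects a single matching, and symmetric if it commutes with every renaming of the individuals that sends sides to sides. For $k=2$, Bubboloni, Gori and Meo proved that such a mechanism exists if and only if $n$ is odd. We find the necessary and sufficient condition for all $k$ and $n$. Coprimality of $k$ and $n$ is necessary but not sufficient, the smallest exceptions having sixty individuals. It is sufficient for all the factorizations $N=kn$ of a given $N$ if and only if every group of order $N$ is solvable. Hence its sufficiency for odd $k$ and $n$ is equivalent to the Feit–Thompson theorem. For fixed $n$, it is sufficient for all $k$ if and only if $n\equiv2\pmod 4$. The values of $k$ for which it is sufficient for all $n$ have natural density $1/4$. We also treat teams with $q$ members from each side. With two sides, oddness of the number of teams remains the exact condition if and only if $q$ is $1$, a prime power, or $2r^b$ for a prime $r\equiv1\pmod4$.

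## 1. Introduction

This paper is about equal treatment in matching markets with several sides. In such a market the individuals are divided into $k$ sets, and they have to form teams in which every set is represented. Examples are crews made of different specialists and committees with one delegate from each department. We assume that every side has $n$ members, that a team has one member from each side, and that each individual strictly ranks the teams she can join. For $k=2$ this is the marriage model of Gale and Shapley (1962). The extension to three sides goes back to Knuth (1976). It has mostly been studied with regard to stability, which may be unattainable (Alkan, 1988; Ng and Hirschberg, 1991).

We look at two other requirements. A mechanism is *resolute* if it selects exactly one matching at every preference profile. It is *symmetric* if the names of the individuals and of the sides are irrelevant to it. For two sides, symmetry is the gender fairness of Özkal-Sanver (2004). Its conflict with stability, even in weaker forms, is discussed by Masarani and Gokturk (1989), Endriss (2020), and Bade and Root (2023).

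Bubboloni, Gori and Meo (2025) dropped every requirement except these two. They proved that a resolute and symmetric two-sided mechanism exists if and only if $n$ is odd. We ask what that parity condition becomes when there are $k$ sides. To our knowledge, the question has not been considered for any $k\ge3$.

Call $(k,n)$ *admissible* if a resolute and symmetric mechanism exists. The obvious guess is that $(k,n)$ is admissible exactly when $\gcd(k,n)=1$. Voting theory supports a guess of this kind, since the existence of anonymous, neutral and resolute rules is decided there by elementary arithmetic (Moulin, 1983; Bubboloni and Gori, 2014; Xia, 2022). The guess is correct for $k\le14$ and false for $k=15$. For $k,n\ge2$ we prove the following.

- **(A)** The pair $(k,n)$ is admissible if and only if $\gcd(k,n)=1$ and every finite group $L$ that acts on $k$ points, with stabilizers of orders dividing $n$, has a subgroup of order $\gcd(|L|,k)$. It is enough to test almost simple groups (Theorem 1).
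- **(B)** Given $N$, all the coprime pairs with $kn=N$ are admissible if and only if every group of order $N$ is solvable (Theorem 2).

By (B), the assertion that all coprime pairs of odd numbers are admissible is equivalent to the odd order theorem of Feit and Thompson (1963). We next fix one of the two parameters.

- **(C)** Given $n$, the pair $(k,n)$ is admissible for every $k$ coprime to $n$ if and only if $n\equiv2\pmod4$ (Theorem 3).
- **(D)** Suppose that the number of distinct prime divisors of $k$ is at least a certain absolute constant. Then $(k,n)$ is admissible for every $n$ coprime to $k$ if and only if $k\equiv2\pmod4$. Among all integers, the values of $k$ for which coprimality suffices have density $1/4$ (Theorem 4).
- **(E)** For $k\le20$, a coprime pair is admissible unless $k=15$ and $4\mid n$, or $k=20$ and $3\mid n$ (Theorem 5).

The exceptions disappear if the sides may only be permuted cyclically (Theorem 6). As with two sides, a resolute and symmetric mechanism must sometimes give everybody her worst team (Theorem 7).

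Finally, we allow each of the $n$ teams to have $q$ members from each side, and we obtain an existence condition for that model too (Theorem 8). It gives new information about two-sided markets.

- **(F)** With two sides, the number $n$ of teams must be odd. A resolute and symmetric mechanism exists for every odd $n\ge3$ if and only if $q$ is $1$, a prime power, or $2r^b$ for a prime $r\equiv1\pmod4$ (Theorem 9).

The method starts from that of Bubboloni, Gori and Meo (2025). The construction of a mechanism one orbit at a time comes from that paper and from Bubboloni and Gori (2016). The semiregularity of the stabilizers of profiles was proved for two sides in the former, and two-sided profiles built from regular group actions are also studied by Ishida (2026). In the two-sided proof, a matching is an involution, and one looks for it in a centralizer. That description is not available for larger teams. We describe a fixed matching instead through the action of the stabilizer on the set of teams, and this leads to Hall subgroups.

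On the algebraic side, the closest work is that of Guo, Hu and Li (2024). They determine the integers $k$ such that every group of order $km$, with $\gcd(k,m)=1$, has a subgroup of order $k$. We use their theorem, and also their idea of obtaining counterexamples from $\mathrm{PSL}_2(\ell)$ with $\ell$ in a suitable arithmetic progression. For (D), however, the group must act on $k$ points. This forces $\ell$ to be small, so Dirichlet's theorem is replaced by a sieve argument.

Section 2 fixes the notation and Section 3 describes the model. Section 4 states the problem and the main results. Section 5 deals with larger teams, and Section 6 concludes. The proofs are in the appendices.

## 2. Basic preliminaries

We write $[k]=\{1,\dots,k\}$. If $r$ is a prime, $m_r$ is the largest power of $r$ dividing $m$.

### 2.1 Groups and permutations

All groups are finite and act on the left. We denote by $\mathrm{Sym}(X)$ the symmetric group on $X$ and by $C_m$ the cyclic group of order $m$. If $S$ acts on $X$, then $S_x$ is the stabilizer of $x\in X$. Actions need not be faithful or transitive. An action is *semiregular* if all the stabilizers are trivial. A map $f$ between two sets on which $S$ acts is *equivariant* if $f(sx)=sf(x)$ for all $s$ and $x$.

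Let $\pi$ be a set of primes and $\pi'$ its complement. A $\pi$-group is a group whose order has all its prime divisors in $\pi$. A *Hall $\pi$-subgroup* is a $\pi$-subgroup whose index has no prime divisor in $\pi$. A group $L$ is *almost simple* if $T\le L\le\mathrm{Aut}(T)$ for some nonabelian simple group $T$.

### 2.2 Relations

The set of linear orders on a finite set $X$ is denoted by $\mathbf L(X)$. We write a linear order as a list, from best to worst. If $R=[x_1,\dots,x_m]$ and $\varphi$ is a bijection defined on $X$, we put $\varphi R=[\varphi(x_1),\dots,\varphi(x_m)]$. Thus $\varphi R=R$ only if $\varphi$ fixes every element of $X$.

## 3. Setup of the model

### 3.1 Preference profiles

Let $k,n\ge2$. The set $I$ of individuals is the disjoint union of the *sides* $I_1,\dots,I_k$, each of size $n$. A *team* is a subset of $I$ with exactly one element in each side. We denote by $\mathcal T_z$ the set of teams containing $z$.

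A *preference profile* $p$ assigns an order $p(z)\in\mathbf L(\mathcal T_z)$ to every $z\in I$. The set of all profiles is $\mathcal P$.

### 3.2 Matchings

A *matching* is a partition $\mu$ of $I$ into $n$ teams, and $\mu(z)$ is the team containing $z$. The set of matchings is $\mathcal M$. Following Bubboloni, Gori and Meo (2025), we call $\mu$ *minimally optimal* for $p$ if $\mu(z)$ is not last in $p(z)$ for at least one $z$.

### 3.3 Matching mechanisms

A *matching mechanism* is a correspondence $F$ from $\mathcal P$ to $\mathcal M$. It is *resolute* if $|F(p)|=1$ for every $p$. It is *minimally optimal* if, for every $p$, all the elements of $F(p)$ are minimally optimal for $p$.

### 3.4 Symmetric matching mechanisms

Let $G^*$ be the group of the permutations of $I$ that send every side onto a side. It acts on $[k]$ through the rule $\varphi(I_i)=I_{\varphi(i)}$. For $H\le\mathrm{Sym}([k])$, let $G_H$ be the group of the elements of $G^*$ that induce on $[k]$ a permutation belonging to $H$.

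Every $\varphi\in G^*$ sends teams to teams. Hence $G^*$ acts on $\mathcal P$ and on $\mathcal M$ by
$$
p^\varphi(\varphi(z))=\varphi p(z),\qquad \mu^\varphi=\{\varphi(t):t\in\mu\}.
$$

**Definition 1.** Let $U\le G^*$. A mechanism $F$ is *$U$-symmetric* if $F(p^\varphi)=\{\mu^\varphi:\mu\in F(p)\}$ for all $p\in\mathcal P$ and $\varphi\in U$. It is *symmetric* if it is $G^*$-symmetric.

For $k=2$, ranking teams is the same as ranking partners, and these notions reduce to those of Bubboloni, Gori and Meo (2025).

## 4. Research problem and main results

Throughout this section, $k\ge2$ and $n\ge2$.

### 4.1 The research problem

**Definition 2.** The pair $(k,n)$ is *admissible* if there is a resolute and symmetric matching mechanism for $k$ sides of size $n$.

**Main Problem.** Determine the admissible pairs.

The following example shows that coprimality is not the whole answer. Let $k=20$ and $n=3$. Identify $I$ with the alternating group $A_5$, and the sides with the left cosets of a subgroup of order $3$. Left multiplications then belong to $G^*$. Give any order $R$ to the neutral element, and give the order $gR$ to each $g\in A_5$.

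This profile is fixed by $A_5$. A resolute and symmetric mechanism would therefore select a matching fixed by $A_5$, and $A_5$ would permute its three teams transitively. That is impossible, because $A_5$ has no subgroup of index $3$.

### 4.2 A preliminary existence condition

**Definition 3.** A *$(k,n)$-group* is a group that has an action on $[k]$ in which the order of every stabilizer divides $n$.

Equivalently, $L$ is a $(k,n)$-group if $k$ is a sum, with repetitions allowed, of indices of subgroups of $L$ whose orders divide $n$. The order of such a group divides $kn$, by (1) in Appendix A. Hence there are only finitely many $(k,n)$-groups up to isomorphism.

**Theorem 1.** *If $(k,n)$ is admissible, then $\gcd(k,n)=1$. If $\gcd(k,n)=1$, the following conditions are equivalent:*

- (i) *$(k,n)$ is admissible;*
- (ii) *every $(k,n)$-group $L$ has a subgroup of order $\gcd(|L|,k)$;*
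- (iii) *every almost simple $(k,n)$-group $L$ has a subgroup of order $\gcd(|L|,k)$.*

The proof is in Appendix B. For $k=2$, condition (ii) holds because a group of even order has an element of order $2$. We thus recover the parity theorem for two sides.

### 4.3 Possibility and impossibility results

The results of this subsection are proved in Appendix D. We first fix the total number of individuals.

**Theorem 2.** *For a positive integer $N$, the following conditions are equivalent:*

- (i) *every group of order $N$ is solvable;*
- (ii) *every pair $(k,n)$ with $k,n\ge2$, $\gcd(k,n)=1$ and $kn=N$ is admissible.*

**Corollary 1.** *If $4\nmid kn$, then $(k,n)$ is admissible if and only if $\gcd(k,n)=1$.*

The corollary uses the Feit–Thompson theorem. Conversely, by Theorem 2, the case of the corollary with $kn$ odd implies the Feit–Thompson theorem. The proof of Theorem 2 uses neither that theorem nor the classification of finite simple groups.

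We now fix the size of the sides, and then their number.

**Theorem 3.** *Let $n\ge2$. The pair $(k,n)$ is admissible for every $k\ge2$ coprime to $n$ if and only if $n\equiv2\pmod4$.*

**Theorem 4.** *Let $\mathcal K$ be the set of the integers $k\ge2$ such that $(k,n)$ is admissible for every $n\ge2$ coprime to $k$.*

- (i) *$\mathcal K$ contains the prime powers, the integers congruent to $2$ modulo $4$, and $12$, $24$, $60$.*
- (ii) *There is an absolute constant $C$ such that every $k\in\mathcal K$ with at least $C$ distinct prime divisors is congruent to $2$ modulo $4$.*
- (iii) *$\mathcal K$ has natural density $1/4$.*

When one of the parameters is small, the condition takes a simpler form.

**Theorem 5.** *Let $\gcd(k,n)=1$.*

- (i) *If $k\le20$, then $(k,n)$ fails to be admissible exactly when $k=15$ and $4\mid n$, or $k=20$ and $3\mid n$.*
- (ii) *If $n\le4$, then $(k,n)$ fails to be admissible exactly when some nonabelian simple group has order $dn$ with $d\mid k$.*

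Groups of order less than $60$ are solvable. Hence the coprime non-admissible pairs with the fewest individuals are $(15,4)$ and $(20,3)$.

Coprimality becomes sufficient if fewer permutations of the sides are required. The next theorem keeps full anonymity within each side. It applies, for instance, to the group of the cyclic rotations of the sides.

**Theorem 6.** *Let $H\le\mathrm{Sym}([k])$ be a solvable group containing a $k$-cycle. A resolute and $G_H$-symmetric mechanism exists if and only if $\gcd(k,n)=1$.*

The incompatibility with minimal optimality, proved for $k=2$ by Bubboloni, Gori and Meo (2025), persists even under this weaker symmetry.

**Theorem 7.** *Let $H\le\mathrm{Sym}([k])$ contain a $k$-cycle. No resolute and $G_H$-symmetric mechanism is minimally optimal.*

## 5. A generalization: the model with larger teams

Let now $k,q\ge1$ and $n\ge2$, with $kq\ge2$. Each side has $qn$ individuals, a team has exactly $q$ members from each side, and a matching is a partition of $I$ into $n$ teams. The other definitions of Section 3 are unchanged. The case $q=1$ is the previous model. The case $k=1$ is team formation without sides, and for $q=2$ it is the roommates problem.

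**Theorem 8.** *Let $H\le\mathrm{Sym}([k])$ contain a $k$-cycle (no condition if $k=1$). A resolute and $G_H$-symmetric mechanism exists if and only if both the following conditions hold:*

- (a) *$\gcd(k,n)=1$;*
- (b) *every group $S$ that acts on $[k]$ through a homomorphism to $H$, with $\mathrm{lcm}(|S_1|,\dots,|S_k|)=qn$, has a subgroup of index $n$.*

For two sides we can say exactly when the parity condition survives.

**Theorem 9.** *Let $k=2$.*

- (i) *A resolute and symmetric mechanism exists if and only if $n$ is odd and every group of order $2qn$ having a subgroup of index $2$ has a subgroup of order $2q$.*
- (ii) *Such a mechanism exists for every odd $n\ge3$ if and only if $q$ is $1$, a prime power, or $2r^b$ with $b\ge1$ and $r$ a prime congruent to $1$ modulo $4$.*

For example, the proof shows that no resolute and symmetric mechanism divides eighteen women and eighteen men into three teams of six women and six men.

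Without sides, the problem becomes the converse of Lagrange's theorem. The algebraic fact behind the second sentence of the next theorem is due to McCarthy (1970).

**Theorem 10.** *Let $k=1$ and $q\ge2$. A resolute and symmetric mechanism exists if and only if every group of order $qn$ has a subgroup of order $q$. It exists for every $n\ge2$ if and only if $q$ is a prime power.*

**Remark 1.** For $k\ge2$, the existence results do not depend on asking for rankings of teams. Theorems 1–6, 8 and 9 also hold if each individual reports one linear order on all the individuals outside her side. For $k=2$ these are the usual profiles of the marriage model, whatever $q$ is. The reason is given after Proposition 2.

## 6. Conclusions and future research

For balanced markets with unrestricted strict preferences, we have found when resoluteness and symmetry are compatible. With one member per side, there are two obstructions. Cyclic groups force $k$ and $n$ to be coprime, and this accounts for the parity condition with two sides. Almost simple groups that lack a suitable Hall subgroup produce all the other non-admissible pairs.

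Some questions remain. Theorem 4 determines $\mathcal K$ only outside a set of density zero, and we have not computed the constant $C$. We do not have an analogue of Theorem 9(ii) for $k\ge3$. One may also let each individual rank each of the other sides separately. For $k\ge3$, the stabilizers of such profiles need not be semiregular, so our existence proofs do not cover that model.

## Appendix A. Group theory in our setup

### A.1 Preliminary results

We use the following known results. For (G1) and (G3), see Robinson (1996, Sections 9.1 and 10.1).

**(G1)** If every composition factor of $L$ is a $\pi$-group or a $\pi'$-group, then $L$ has a Hall $\pi$-subgroup. This applies to every solvable group.

**(G2)** (Hall, 1937.) If $L$ has a subgroup of index $|L|_r$ for every prime $r$, then $L$ is solvable.

**(G3)** (Burnside.) A Sylow subgroup whose normalizer and centralizer coincide has a normal complement. In particular, a group of twice odd order has a unique subgroup of index $2$.

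**(G4)** (Feit and Thompson, 1963.) Groups of odd order are solvable. By (G3), so are all groups whose order is not divisible by $4$.

**(G5)** (Dickson; see Huppert, 1967, II.8.27.) For a prime $\ell\ge5$, the group $\mathrm{PSL}_2(\ell)$ is simple of order $\ell(\ell^2-1)/2$ and contains $A_4$. The order of each of its proper subgroups divides one of $\ell(\ell-1)$, $\ell+1$ and $120$.

**(G6)** (Gross, 1986, Theorem 3.5; see also Revin and Vdovin, 2011.) Let $1=L_0<\dots<L_h=L$ be a composition series refining a chief series. Let $B_j$ be the group of automorphisms of $L_j/L_{j-1}$ induced by $N_L(L_j)\cap N_L(L_{j-1})$. If every $B_j$ has a Hall $\pi$-subgroup, then so does $L$.

**(G7)** (Guo, Hu and Li, 2024, Theorem 1.) Let $k$ be a prime power, an integer congruent to $2$ modulo $4$, or one of $12$, $24$, $60$. Then every group of order $km$ with $\gcd(k,m)=1$ has a subgroup of order $k$.

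Results (G6) and (G7) rely on classification theorems for simple groups. We use (G6) only for condition (iii) of Theorem 1, and (G7) only through Theorem 4(i).

We also need a counting fact. Let $S$ act on $[k]$. Let $m$ be the least common multiple of the numbers $|S_i|$, and let $d$ be the greatest common divisor of the orbit lengths $|S|/|S_i|$. Then
$$
|S|=dm\qquad\text{and}\qquad d\mid k. \tag{1}
$$

### A.2 The action on $\mathcal P$

In the rest of Appendix A we work in the model of Section 5.

**Proposition 1.** *A subgroup $S\le G^*$ fixes some preference profile if and only if it is semiregular on $I$. In that case, the orders of a set of orbit representatives can be prescribed arbitrarily.*

*Proof.* Let $\varphi\in G^*$ fix a profile $p$ and an individual $z$. Then $\varphi p(z)=p(z)$, so $\varphi$ fixes every team in $\mathcal T_z$.

Let $u\ne z$ belong to one of these teams. Since $qn>q$, any third member of that team can be replaced by another individual of the same side. Hence the teams containing both $z$ and $u$ have intersection $\{z,u\}$, and $\varphi(u)=u$. If $q\ge2$, this covers every $u$. If $q=1$, it covers every $u$ outside the side of $z$, and repeating the argument from one such $u$ covers the side of $z$. So $\varphi$ is the identity.

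Conversely, let $S$ be semiregular. For each orbit representative $z$, choose $R_z\in\mathbf L(\mathcal T_z)$ and put $p(s(z))=sR_z$ for all $s\in S$. This is well defined by semiregularity, and $S$ fixes $p$. $\square$

**Proposition 2.** *Let $U\le G^*$. A resolute and $U$-symmetric mechanism exists if and only if every semiregular subgroup of $U$ fixes a matching.*

*Proof.* Let $F$ be such a mechanism and let $S\le U$ be semiregular. By Proposition 1, $S$ fixes a profile $p$. It therefore fixes the unique element of $F(p)$.

Conversely, choose a representative $p$ of each $U$-orbit on $\mathcal P$. Its stabilizer $U_p$ is semiregular, so it fixes a matching $\mu_p$. Put $F(p^\varphi)=\{\mu_p^\varphi\}$ for $\varphi\in U$. If $p^\varphi=p^\psi$, then $\psi^{-1}\varphi\in U_p$, and so $\mu_p^\varphi=\mu_p^\psi$. Thus $F$ is well defined. It is resolute and $U$-symmetric by construction. $\square$

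Proposition 1 also holds for the profiles of Remark 1. Indeed, a permutation fixing such a profile and an individual $z$ fixes everybody outside the side of $z$, and then everybody. The converse construction is unchanged. Hence Proposition 2 holds for those profiles too. Preferences enter the proofs of Theorems 1–6, 8 and 9 only through Proposition 2, so Remark 1 follows.

### A.3 Semiregular subgroups of $G^*$

If $S\le G^*$ is semiregular, then $S_i$ acts semiregularly on $I_i$, so $|S_i|$ divides $qn$. We show that this is the only restriction on $S$. We then determine when $S$ fixes a matching.

**Lemma 1.** *Let $S$ act on finite sets $J$ and $X$, semiregularly on $J$, and let $|J|=c|X|$ for a positive integer $c$. If $|S_x|$ divides $c$ for all $x\in X$, then there is an equivariant map $J\to X$ all of whose fibres have size $c$.*

*Proof.* Let $x_1,\dots,x_h$ represent the orbits on $X$. The number of orbits on $J$ is
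$$
\frac{c|X|}{|S|}=\sum_{j=1}^h\frac{c}{|S_{x_j}|}.
$$
Assign $c/|S_{x_j}|$ of these orbits to $x_j$. In each orbit assigned to $x_j$, choose a point $z$ and send $sz$ to $sx_j$ for all $s\in S$. That orbit contributes $|S_{x_j}|$ points to each fibre over the orbit of $x_j$. $\square$

**Proposition 3.** *Let $S$ act on $[k]$, with $|S_i|$ dividing $qn$ for every $i$. Then $S$ embeds in $G^*$ as a semiregular subgroup inducing the given action on $[k]$.*

*Proof.* By (1), $|S|$ divides $kqn$. Let $J$ be the disjoint union of $kqn/|S|$ copies of $S$, with the action by left multiplication. Lemma 1 gives an equivariant map $J\to[k]$ with fibres of size $qn$. Identify the fibre over $i$ with $I_i$. $\square$

**Proposition 4.** *Let $S\le G^*$ be semiregular. Then $S$ fixes a matching if and only if it has an action on a set $Y$ of size $n$ such that*
$$
|S_i\cap S_y|\ \text{ divides }\ q\qquad\text{for all }i\in[k],\ y\in Y. \tag{2}
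$$

*Proof.* If $S$ fixes a matching, let $Y$ be its set of teams. The group $S_i\cap S_y$ acts semiregularly on $I_i\cap y$, which has size $q$. This gives (2).

Conversely, assume (2). Choose a representative $i$ of each orbit of $S$ on $[k]$. Apply Lemma 1 to the group $S_i$ and the sets $I_i$ and $Y$. We obtain an $S_i$-equivariant map $f_i:I_i\to Y$ with fibres of size $q$. Define $f:I\to Y$ by
$$
f(s(z))=sf_i(z)\qquad(s\in S,\ z\in I_i).
$$
If $s(z)=s'(z')$ with $z,z'\in I_i$, then $s'^{-1}s\in S_i$, so $sf_i(z)=s'f_i(z')$. Hence $f$ is well defined, and it is equivariant. Moreover,
$$
f^{-1}(y)\cap I_{s(i)}=s\big(f_i^{-1}(s^{-1}y)\big)
$$
has size $q$. The fibres of $f$ therefore form a matching fixed by $S$. $\square$

**Proposition 5.** *Let $H$ be as in Theorem 8. There is a cyclic subgroup of $G_H$ that is semiregular and transitive on $I$ and fixes at most one matching. If it fixes a matching, then $\gcd(k,n)=1$.*

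*Proof.* Let $S=\langle g\rangle$ have order $kqn$, and let $g$ act on $[k]$ as a $k$-cycle of $H$. The stabilizers have order $qn$. By Proposition 3, we may regard $S$ as a semiregular subgroup of $G_H$. It is transitive on $I$ because $|S|=|I|$.

Suppose that $S$ fixes $\mu$. Then $S$ is transitive on the $n$ teams of $\mu$. The stabilizer of each team is thus $\langle g^n\rangle$, the only subgroup of index $n$. This subgroup has order $kq$, so the teams are its orbits, and $\mu$ is unique. Since a team meets every side, $\langle g^n\rangle$ is transitive on $[k]$. This means that $\gcd(k,n)=1$. $\square$

## Appendix B. Proofs of Theorems 8 and 1

*Proof of Theorem 8.* Suppose that a resolute and $G_H$-symmetric mechanism exists. Propositions 2 and 5 give (a).

Let $S$ be as in (b). By Propositions 3, 2 and 4, $S$ acts on a set $Y$ of size $n$ satisfying (2). Let $r$ be a prime, and choose $i$ with $|S_i|_r=(qn)_r$. By (2), every orbit of $S_i$ on $Y$ has length divisible by $n_r$. Every orbit of $S$ is a union of orbits of $S_i$, so its length is also divisible by $n_r$. As $r$ is arbitrary, $S$ is transitive on $Y$. Any stabilizer $S_y$ then has index $n$.

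Conversely, assume (a) and (b), and let $S\le G_H$ be semiregular. The least common multiple $m$ of the numbers $|S_i|$ divides $qn$. Let
$$
\widehat S=S\times C_{qn/m}
$$
act on $[k]$ through its first factor. The orders of its stabilizers have least common multiple $qn$. By (b), $\widehat S$ has a subgroup $T$ of index $n$. By (1), $|\widehat S|$ divides $kqn$, so $|T|$ divides $kq$.

Let $S$ act on the set $Y$ of the left cosets of $T$ in $\widehat S$. Each $S_y$ is contained in a conjugate of $T$. Hence $|S_i\cap S_y|$ divides
$$
\gcd(qn,kq)=q.
$$
By Proposition 4, $S$ fixes a matching. Proposition 2 completes the proof. $\square$

*Proof of Theorem 1.* We apply Theorem 8 with $q=1$ and $H=\mathrm{Sym}([k])$. Coprimality is necessary by (a), so assume it. Let $\pi$ be the set of the prime divisors of $k$. The order of a $(k,n)$-group $L$ divides $kn$. Hence its subgroups of order $\gcd(|L|,k)$ are exactly its Hall $\pi$-subgroups.

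(ii)$\Rightarrow$(i). A group $S$ as in Theorem 8(b) is a $(k,n)$-group of order $dn$ with $d\mid k$. A Hall $\pi$-subgroup of $S$ has index $n$.

(i)$\Rightarrow$(ii). Let $L$ be a $(k,n)$-group. By (1), $|L|=dm$ with $d\mid k$ and $m\mid n$, where $m$ is the least common multiple of the orders of the stabilizers. Thus $d=\gcd(|L|,k)$. By Theorem 8(b), the group $L\times C_{n/m}$ has a subgroup of order $d$. Since $d$ is coprime to $n/m$, that subgroup lies in $L$.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(ii). A subgroup of a $(k,n)$-group is a $(k,n)$-group, by restriction of the action. The same is true of quotients. Indeed, let $k=\sum_j|L:A_j|$, with every $|A_j|$ dividing $n$, and let $K$ be normal in $L$. Then
$$
k=\sum_j|A_jK:A_j|\cdot|L/K:A_jK/K|,
$$
and every $|A_jK/K|$ divides $n$.

Now let $L$ be a $(k,n)$-group. Each group $B_j$ in (G6) is a quotient of a subgroup of $L$, and so it is a $(k,n)$-group. It is cyclic if $L_j/L_{j-1}$ is abelian, and almost simple otherwise. In both cases it has a Hall $\pi$-subgroup, by (iii) in the second case. By (G6), so does $L$. $\square$

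## Appendix C. Small simple groups adapted to $k$

The next proposition supplies the groups used for Theorem 4(ii). In this appendix $\phi$ is Euler's function, and $\pi(x;Q,a)$ is the number of primes up to $x$ that are congruent to $a$ modulo $Q$. We use two estimates, both for $\gcd(a,Q)=1$.

**(N1)** There is a positive integer $D$ with the following property. For every sufficiently large $x$, there is a set $\mathcal D(x)$ of at most $D$ integers, each greater than $\log x$, such that
$$
\pi(x;Q,a)\ge\frac{x}{2\phi(Q)\log x}
$$
whenever $Q\le x^{1/8}$ and no element of $\mathcal D(x)$ divides $Q$. This is a special case of a result of Alford, Granville and Pomerance (1994, Introduction and Theorem 2.1), who allow any exponent below $5/12$.

**(N2)** (Brun–Titchmarsh inequality; Montgomery and Vaughan, 1973.) If $Q<x$, then
$$
\pi(x;Q,a)\le\frac{2x}{\phi(Q)\log(x/Q)}.
$$

The last part of the proof is the usual sieve for squarefree shifted primes, in the spirit of Mirsky (1949).

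**Proposition 6.** *There is an absolute constant $C$ with the following property. If $k$ has at least $C$ distinct prime divisors, then there are a prime $\ell$ and prime divisors $r_1,r_2>5$ of $k$ such that:*

- (i) *$\ell\le k^{1/6}$ and $\ell\nmid k$;*
- (ii) *$r_1\mid\ell-1$ and $r_2\mid\ell+1$;*
- (iii) *$(\ell^2-1)/8$ is an odd squarefree integer.*

*Proof.* Put $x=k^{1/6}$. Since $k\ge2^C$, we can make $x$ as large as needed by increasing $C$. Let $Q_0$ be $72$ times the product of the primes from $5$ to $31$.

Take the $2D+2$ smallest prime divisors of $k$ that exceed $31$. There are eleven primes up to $31$, so each chosen prime is at most $k^{1/(C-2D-12)}$. Split the chosen primes into $D+1$ pairs. To a pair $(r_1,r_2)$ associate the modulus $Q_0r_1^2r_2^2$.

For $C$ large, all these moduli are at most $x^{1/8}$, and $Q_0<\log x$. Any two of them have greatest common divisor $Q_0$. Hence each element of $\mathcal D(x)$ divides at most one of them. So (N1) applies to at least one modulus $Q=Q_0r_1^2r_2^2$.

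Define a residue $a$ coprime to $Q$ by
$$
a\equiv5\pmod 8,\qquad a\equiv2\pmod{Q_0/8},\qquad a\equiv1+r_1\pmod{r_1^2},\qquad a\equiv-1+r_2\pmod{r_2^2}.
$$
Put $X=x/(\phi(Q)\log x)$, so that $X\ge x^{7/8}/\log x$. By (N1), at least $X/2$ primes $\ell\le x$ satisfy $\ell\equiv a\pmod Q$. Each of them satisfies (ii). Moreover, $(\ell^2-1)/8$ is odd and is not divisible by the square of any prime divisor of $Q$.

If such an $\ell$ fails (iii), then $\ell\equiv\pm1\pmod{s^2}$ for a prime $s\nmid Q$. Necessarily $s\ge37$. If $s\le x^{3/16}$, then $Qs^2\le x^{1/2}$. By (N2), these values of $s$ exclude at most
$$
\sum_{s\ge37}\frac{8X}{s(s-1)}\le\frac{8X}{36}<\frac X4
$$
primes $\ell$. The larger values of $s$ exclude at most
$$
\sum_{s>x^{3/16}}\frac{2(x+1)}{s^2}=O(x^{13/16})
$$
primes. Finally, only $O(\log x)$ primes divide $k$. For $x$ large, the last two quantities add up to less than $X/4$. Hence some $\ell$ satisfies (i), (ii) and (iii). $\square$

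## Appendix D. Proofs of the results of Section 4.3 and Section 5

In the proofs of Theorems 2–7 we have $q=1$, and $\pi$ is the set of the prime divisors of $k$.

*Proof of Theorem 2.* Assume (i), let $N=kn$ with $\gcd(k,n)=1$, and let $L$ be a $(k,n)$-group. The group $L\times C_{N/|L|}$ has order $N$, so $L$ is solvable. By (G1), it has a Hall $\pi$-subgroup. Theorem 1 shows that $(k,n)$ is admissible.

Assume (ii), and let $L$ have order $N$. If $N$ is $1$ or a prime power, then $L$ is solvable. Otherwise, let $r$ be any prime divisor of $N$, and put $n=N_r$ and $k=N/n$. The action on the cosets of a Sylow $r$-subgroup shows that $L$ is a $(k,n)$-group. By Theorem 1, $L$ has a subgroup of order $k$, that is, of index $N_r$. By (G2), $L$ is solvable. $\square$

Corollary 1 follows from Theorems 1 and 2 and from (G4).

*Proof of Theorem 3.* If $n\equiv2\pmod4$ and $k$ is coprime to $n$, then $4\nmid kn$, and Corollary 1 applies.

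Otherwise, we choose a prime $\ell>\max(n,12)$ by Dirichlet's theorem, together with a divisor $m>1$ of $n$, as follows.

- If $n$ is odd, let $m$ be its least prime divisor. Require $\ell\equiv1+m\pmod{m^2}$, and $\ell\equiv2\pmod s$ for every other prime divisor $s$ of $n$. Each such $s$ is at least $5$.
- If $4\mid n$, let $m=\gcd(12,n)$. Require $\ell\equiv5\pmod8$, $\ell\equiv2\pmod9$, and $\ell\equiv2\pmod s$ for every prime divisor $s\ge5$ of $n$.

Let $L=\mathrm{PSL}_2(\ell)$. In both cases $|L|=mk$ with $k$ coprime to $n$. Also, $L$ has a subgroup of order $m$, namely a Sylow subgroup or a copy of $A_4$. So $L$ is a $(k,n)$-group.

A subgroup of order $k$ would have index $m$, and would give an embedding of the simple group $L$ in $\mathrm{Sym}([m])$. This is impossible, since $\ell$ divides $|L|$ and $\ell>m$. By Theorem 1, $(k,n)$ is not admissible. $\square$

*Proof of Theorem 4.* (i) Let $k$ be one of the listed integers, let $n$ be coprime to $k$, and let $L$ be a $(k,n)$-group. Put $d=\gcd(|L|,k)$. By (G7), $L\times C_{k/d}$ has a Hall $\pi$-subgroup. Its intersection with the normal subgroup $L$ is a Hall $\pi$-subgroup of $L$. Theorem 1 applies.

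(ii) Let $C$ be as in Proposition 6. Suppose that $k\not\equiv2\pmod4$ has at least $C$ distinct prime divisors, and take $\ell,r_1,r_2$ from that proposition. Put
$$
L=\mathrm{PSL}_2(\ell),\qquad d=\gcd(|L|,k),\qquad n=|L|/d.
$$
The order of $L$ is four times an odd squarefree number, and $k$ is odd or divisible by $4$. Hence $\gcd(k,n)=1$. Moreover $\ell\mid n$, so $n\ge2$.

We show that $L$ is a $(k,n)$-group. Let $a_1,\dots,a_h$ be the indices of the Sylow subgroups of $L$ for the primes dividing $n$. These subgroups have orders dividing $n$, and
$$
\gcd(a_1,\dots,a_h)=|L|/n=d.
$$
Since $d\mid k$, the residue of $k$ modulo $a_1$ is a sum of residues of the $a_j$. A shortest such sum has fewer than $a_1$ terms, because its partial sums are distinct modulo $a_1$. The corresponding sum of integers is less than $|L|^2$, and $|L|^2<\ell^6\le k$. Adding copies of $a_1$, we write $k$ as a sum of the $a_j$, as required.

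A subgroup of order $d$ would be proper and would have order divisible by $r_1r_2$. But $r_2\nmid\ell(\ell-1)$, $r_1\nmid\ell+1$ and $r_1\nmid120$. By (G5), there is no such subgroup. Theorem 1 gives $k\notin\mathcal K$.

(iii) The integers with fewer than $C$ distinct prime divisors have density zero (Hardy and Ramanujan, 1917). By (i) and (ii), $\mathcal K$ differs from the class of $2$ modulo $4$ by a set of density zero. $\square$

*Proof of Theorem 5.* (i) Theorem 4(i) covers every $k\le20$ except $15$ and $20$.

The group $A_5$ is a $(15,n)$-group if $4\mid n$, and a $(20,n)$-group if $3\mid n$, through its actions on the cosets of Sylow subgroups. It has no subgroup of order $15$ or $20$. So those pairs are not admissible.

If $k=15$ and $4\nmid n$, Corollary 1 applies. Let $k=20$ and $3\nmid n$, and let $L$ have order $20n$. A Sylow $2$-subgroup $D$ has order $4$. The order of $N_L(D)/C_L(D)$ is odd, is prime to $3$, and divides $|\mathrm{Aut}(D)|\in\{2,6\}$. It is therefore $1$. By (G3) and (G4), $L$ is solvable, and Theorem 2 applies.

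(ii) Here $n$ is a power of a prime $r$. Let $L$ be a nonabelian simple group of order $dn$, with $d\mid k$. Its Sylow $r$-subgroups have index $d$, so it is a $(k,n)$-group. It has no subgroup of index $n\le4$. Hence $(k,n)$ is not admissible.

Suppose now that there is no such simple group, and let $L$ be a $(k,n)$-group. A nonabelian composition factor of $L$ whose order is divisible by $r$ would have order divisible by $n$. This is clear if $n=r$, and follows from (G4) if $n=4$. Its order would then be $dn$ with $d\mid k$, which is excluded. So every composition factor of $L$ is an $r$-group or a $\pi$-group. Now (G1) and Theorem 1 apply. $\square$

*Proof of Theorem 6.* Coprimality is necessary by Theorem 8. Assume it, and let $S$ be as in Theorem 8(b). By (1), $|S|=dn$ with $d\mid k$. The kernel of the homomorphism $S\to H$ has order dividing $n$, and the image is solvable. By (G1), $S$ has a Hall $\pi$-subgroup, and that subgroup has index $n$. $\square$

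*Proof of Theorem 7.* Let $F$ be resolute and $G_H$-symmetric, and let $S$ be the group of Proposition 5. By Proposition 2, $S$ fixes a matching $\mu$, and it fixes no other.

Choose $z\in I$. By Proposition 1, there is a profile $p$ fixed by $S$ in which $z$ ranks $\mu(z)$ last. Every individual is of the form $s(z)$ with $s\in S$, and she ranks $s(\mu(z))=\mu(s(z))$ last. The matching selected at $p$ is fixed by $S$, so it is $\mu$. Hence $F$ is not minimally optimal. $\square$

The last two theorems require groups that have no subgroup of a prescribed order.

**Lemma 2.** *Let $r$ be a prime, $b\ge1$, and $c$ a positive integer coprime to $r$. Assume one of the following:*

- (i) *$c>r^b$;*
- (ii) *$c=4$ and $r\equiv3\pmod4$;*
- (iii) *$8\mid c$.*

*Then there is a semidirect product $S=P\rtimes A$, with $P$ an $r$-group of order greater than $r^b$ and $|A|=c$, that has no subgroup of order $cr^b$. If $c$ is even, $S$ can be chosen with a subgroup of index $2$.*

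*Proof.* Suppose that such a product has a subgroup $T$ of order $cr^b$. Then $TP=S$ and $|T\cap P|=r^b$. If $P$ is abelian or has order $r^{b+1}$, then $T\cap P$ is normal in both $P$ and $T$, and hence in $S$. It is therefore enough to find $P$, of one of these two kinds, with no $A$-invariant subgroup of order $r^b$.

(i) Let $e$ be the multiplicative order of $r$ modulo $c$. Then $r^e>c>r^b$. Let $P$ be the additive group of $\mathbb F_{r^e}$, and let $A$ be the multiplicative subgroup of order $c$. Since $A$ generates $\mathbb F_{r^e}$ as a ring, the only $A$-invariant subgroups of $P$ are $0$ and $P$.

(ii), (iii) Here $r$ is odd. Choose $u,v\in\mathbb F_r$ with $u^2+v^2=-1$, and put
$$
\alpha=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad \beta=\begin{pmatrix}u&v\\v&-u\end{pmatrix}.
$$
These matrices anticommute and generate a quaternion group of order $8$ in $\mathrm{SL}_2(r)$. In case (ii), let $A=\langle\alpha\rangle$. In case (iii), let $A=\langle\alpha,\beta\rangle\times C_{c/8}$, where the second factor acts trivially on $V=\mathbb F_r^2$.

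In both cases $A$ is irreducible on $V$. In case (ii), $\alpha$ has no eigenvalue in $\mathbb F_r$. In case (iii), $\alpha$ and $\beta$ have no common eigenvector because they anticommute.

Let $E=V^{\lceil b/2\rceil}$. All the composition factors of this $A$-module have dimension $2$, so $E$ has no $A$-invariant hyperplane. If $b$ is odd, take $P=E$, which has order $r^{b+1}$.

If $b$ is even, let $\omega$ be the sum of the determinant forms on the copies of $V$. It is a nonzero $A$-invariant alternating form on $E$. Take $P=E\times\mathbb F_r$, with product
$$
(w,\lambda)(w',\lambda')=(w+w',\ \lambda+\lambda'+\omega(w,w')),
$$
and let $A$ act on the first coordinate. Then $|P|=r^{b+1}$. The commutators are the elements $(0,2\omega(w,w'))$, so the derived subgroup is $\{0\}\times\mathbb F_r$. A subgroup of index $r$ contains the derived subgroup. If it were $A$-invariant, it would give an invariant hyperplane of $E$.

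In every case with $c$ even, $A$ has a subgroup of index $2$, and so does $S$. $\square$

*Proof of Theorem 9.* (i) Condition (a) of Theorem 8 says that $n$ is odd. The groups in condition (b) are of two kinds. Those acting transitively on $[2]$ are the groups of order $2qn$ with a subgroup of index $2$. Those acting trivially are the groups of order $qn$.

For $n$ odd, the requirement for the first kind implies that for the second. Indeed, let $|S|=qn$, and let $T$ have index $n$ in $S\times C_2$. Having odd index, $T$ contains the central factor $C_2$. So $T\cap S$ has index $n$ in $S$.

(ii) Let $q$ have one of the listed forms, let $n$ be odd, and let $S$ be a group of order $2qn$ with a subgroup $K$ of index $2$. If $q$ is $1$ or a power of $2$, a Sylow $2$-subgroup of $S$ has order $2q$.

Otherwise $2q=cr^b$, where $r$ is an odd prime, $c\in\{2,4\}$ and $c\mid r-1$. A Sylow $2$-subgroup $D$ has order $c$. Moreover, $S$ has a normal subgroup $O$ of odd order and index $c$. This is $K$ if $c=2$, and the unique subgroup of index $2$ in $K$ if $c=4$, by (G3).

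The number of Sylow $r$-subgroups of $O$ is odd. Hence $D$ normalizes one of them, say $P$, and $|P|\ge r^b$. The group $D$ is abelian and its order divides $r-1$. It therefore acts diagonalizably on the Frattini quotient of every nontrivial $D$-invariant subgroup of $P$. So each such subgroup has a $D$-invariant subgroup of index $r$. Descending from $P$, we reach a $D$-invariant subgroup $P_0$ of order $r^b$. Then $P_0D$ has order $2q$, and (i) applies.

Conversely, suppose that $q$ has none of the listed forms. We write $2q=cr^b$, with $r$ an odd prime and $c$ even, so that Lemma 2 applies.

- If $q$ has at least two odd prime divisors, choose the odd prime divisor $r$ for which $r^b=q_r$ is least. Then $c>r^b$.
- Otherwise $q=2^ar^b$ with $a,b\ge1$, and $a\ge2$ or $r\equiv3\pmod4$. Then $c=2^{a+1}$ satisfies (ii) or (iii) of Lemma 2.

The lemma gives a group of order $2qn$, where $n=|P|/r^b\ge3$ is odd. This group has a subgroup of index $2$ and no subgroup of order $2q$. By (i), no resolute and symmetric mechanism exists for this $n$. For $q=6$, the construction gives $n=3$. $\square$

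*Proof of Theorem 10.* The first assertion is Theorem 8 with $k=1$. If $q$ is a prime power, the required subgroups exist by Sylow's theorem.

Otherwise, choose the prime divisor $r$ of $q$ for which $r^b=q_r$ is least. Then $c=q/r^b>r^b$. By Lemma 2(i), for some $n\ge2$ there is a group of order $qn$ with no subgroup of order $q$. $\square$
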